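\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\law}{\mathscr{L}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\dw}{d_{\mathrm{W}}}
\DeclareMathOperator{\sgn}{sgn}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\title{\large\bfseries ON AVERAGING OVER THE HORIZON IN THE\\
MEAN MARTINGALE CENTRAL LIMIT THEOREM}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We bound the Wasserstein distance of order $p$ between a real-valued martingale and the normal distribution, on average over the time horizon, where time is measured by conditional variance. For $p>1$, unit conditional variances and bounded moments of order $p+2$, the average rate is $n^{-1/2}$, without the usual logarithm. For $p=1$, the same holds if $\E|X_k|^3\log(e+|X_k|)$ is bounded, whereas with bounded third moments alone, a single martingale can have rate $n^{-1/2}\log n$ at all large $n$.
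\end{abstract}

\section{Introduction}

Consider square-integrable real random variables $X_1,\dots,X_n$ that form a martingale difference sequence with respect to a filtration $\cF_0\subset\dots\subset\cF_n$. Put
\[
 S_k:=\sum_{i=1}^kX_i,\qquad \sigma_k^2:=\E(X_k^2\mid\cF_{k-1}),\qquad
 V_k^2:=\sum_{i=1}^k\sigma_i^2,\qquad s_k^2:=\E V_k^2,
\]
with empty sums equal to zero. For $t\geq0$, let
\[
 \tau(t):=\max\{k\leq n: V_k^2\leq t\},
\]
so that $S_{\tau(t)}$ is the martingale stopped at level $t$ of its conditional variance. We call $t$ the horizon. We write $d_p$ for the Wasserstein distance of order $p$, and $\dw=d_1$.

For independent summands and any $p\geq 1$, it is known that
\begin{equation}\label{rio}
 d_p\bigl(\law(S_n),\N(0,s_n^2)\bigr)^p\leq\frac{C_p}{s_n^2}\sum_{k=1}^n\E|X_k|^{p+2}.
\end{equation}
The case $p=1$ is the mean central limit theorem, which goes back to \citet{Esseen}; the cases $1<p\leq2$ and $p>2$ are due to \citet{Rio} and \citet{Bobkov}, respectively. For summands of comparable size, \eqref{rio} gives the rate $n^{-1/2}$ for $S_n/s_n$.

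For martingales, a logarithm appears. \citet{Bolthausen} showed that $n^{-1/2}\log n$ is the optimal rate in the Kolmogorov distance for bounded increments with $V_n^2=n$, by means of examples designed for the given~$n$. \citet[Theorem~2.1]{Rollin} proved that, if $V_n^2=s_n^2$ almost surely, then for any $a\geq0$,
\begin{equation}\label{rollin}
 \dw\bigl(\law(S_n),\N(0,s_n^2)\bigr)\leq3\sum_{k=1}^n\E\frac{|X_k|^3}{s_n^2-V_{k-1}^2+a^2}+2a .
\end{equation}
This yields the rate $n^{-1/2}\log n$ when the third moments are bounded and the $\sigma_k^2$ are bounded below. Extensions were given by \citet{FanMa}, \citet{DMR} and \citet{Guo}. For $p>1$, and in any dimension, the rate $n^{-1/2}\log n$ was obtained by \citet{FKS} from moments of order $3p$, and by \citet[Corollary~1]{Bonis}, for unit conditional variances, from moments of order $p+2$ and related conditional moments. The logarithm has been removed under additional structure, such as stationarity together with projective conditions; see \citet{DR}.

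These results treat one horizon at a time. However, the logarithm in \eqref{rollin} comes from weights that are singular at the horizon, and the singularity moves when the horizon does. This suggests a question that does not seem to have been asked: \emph{can one and the same martingale be that far from normal at all horizons, or at most of them?} Averaging \eqref{rollin} gives no answer, since the averaged bound still contains the logarithm.

The answer depends on $p$. For every $p>1$, we show that \eqref{rio} holds for all martingales with $V_n^2=s_n^2$, once its left-hand side is averaged over the horizons $0\leq t\leq s_n^2$ (Theorem~\ref{main}). We need no stationarity, no lower bound on the $\sigma_k^2$ and no bounds on conditional moments. For $p=1$, a similar bound holds with moments of the form $\E|X_k|^3\log(e+|X_k|)$. This condition is sharp, and with bounded third moments alone there is a martingale for which \eqref{rollin} has the correct order at every large $n$ (Theorem~\ref{lower}). Our results are one-dimensional, and unlike those in \eqref{rollin}, our constants are not explicit.

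As in \citet{Bolthausen} and \citet{Rollin}, we start from Lindeberg's telescoping sum, with the future of the martingale replaced by a normal variable of the remaining conditional variance. But we integrate over the horizon before taking absolute values. The sum then becomes a singular integral, which is controlled by maximal regularity for the heat equation. That estimate holds under the normal distribution, whereas we need it under the distribution of the martingale. To pass from one to the other, we build the test functions from the parametrisation of monotone graphs due to \citet{Minty}, and we bound increments by maximal functions, in the spirit of the Lusin-type estimates of \citet{ABT}.

\section{Main results}

For distributions $F$ and $G$ on $\R$ with left-continuous quantile functions $F^{-1}$ and $G^{-1}$, we have $d_p(F,G)^p=\int_0^1|F^{-1}(u)-G^{-1}(u)|^p\,du$. We will use that the quantile coupling minimises $\E\Psi(|Y-Y'|)$ among all couplings $(Y,Y')$ of $F$ and $G$, whenever $\Psi$ is convex and increasing; see \citet[Section~2.2]{Villani}. Throughout, $Z$ is a standard normal variable independent of everything else, and $P_rf(w):=\E f(w+\sqrt rZ)$. In the statements, $c$ and $C$ are positive absolute constants, and $C_p$ depends only on $p$.

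\begin{theorem}\label{main}
Let $T>0$, and assume that $V_n^2\geq T$ almost surely. Then, for any $1<p<\infty$,
\begin{equation}\label{mainp}
 \int_0^Td_p\bigl(\law(S_{\tau(t)}),\N(0,t)\bigr)^p\,dt\leq C_p\sum_{k=1}^n\E|X_k|^{p+2},
\end{equation}
and, for any $a>0$,
\begin{equation}\label{main1}
 \int_0^T\dw\bigl(\law(S_{\tau(t)}),\N(0,t)\bigr)\,dt
 \leq C\sum_{k=1}^n\E\Bigl\{|X_k|^3\log\Bigl(e+\frac{|X_k|}{a}\Bigr)\Bigr\}+CaT.
\end{equation}
\end{theorem}

\begin{proof}
We refer to \eqref{main1} as the case $p=1$, and in this proof we allow $C$ to depend on~$p$. Dividing the $X_k$ and $a$ by $\sqrt T$, we may assume that $T=1$. Let
\[
 \Psi(r):=r^p\quad\text{if $p>1$},\qquad \Psi(r):=r\log(e+r/a)\quad\text{if $p=1$}.
\]
In both cases, $\Psi$ is convex and increasing, $\Psi(r)\geq r^p$, and $\Psi(r+r')\leq C\Psi(r)+C\Psi(r')$. We may assume that $L:=\sum_k\E X_k^2\Psi(|X_k|)$ is finite.

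\medskip\noindent\emph{Step 1: A perturbed heat equation.}
For $0\leq t<1$, the events
\[
 A_k(t):=\{V_{k-1}^2\leq t<V_k^2\}\in\cF_{k-1},\qquad 1\leq k\leq n,
\]
form a partition. On $A_k(t)$ we have $\tau(t)=k-1$, and $\int_0^1\I[A_k(t)]\,dt\leq\sigma_k^2$. Let $\Theta$ be independent of $\cF_n$ with density $2(1-\theta)$ on $[0,1]$. Writing $\mu(f)$ for $\int f\,d\mu$, define probability measures $\mu_t$ and $\nu_t$ by
\begin{align*}
 \mu_t(f)&:=\sum_{k=1}^n\E\,\I[A_k(t)]\Bigl\{f(S_{k-1})+\frac{t-V_{k-1}^2}{\sigma_k^2}\bigl(f(S_k)-f(S_{k-1})\bigr)\Bigr\},\\
 \nu_t(f)&:=\sum_{k=1}^n\E\,\I[A_k(t)]\frac{X_k^2}{\sigma_k^2}f(S_{k-1}+\Theta X_k),
\end{align*}
where $0/0:=0$. Since $X_k=0$ almost surely on $\{\sigma_k=0\}$, we have
\begin{equation}\label{weights}
 \mu_t(f)=f(0)+\sum_{k=1}^n\E\,\omega_k(t)\bigl(f(S_k)-f(S_{k-1})\bigr),
 \qquad\omega_k(t):=\frac1{\sigma_k^2}\int_0^t\I[A_k(s)]\,ds.
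\end{equation}
The weight $\omega_k(t)$ lies in $[0,1]$ and is $\cF_{k-1}$-measurable. Hence, if we expand $f(S_k)$ about $S_{k-1}$, the linear term has mean zero, and the integral form of the remainder gives
\begin{equation}\label{heat}
 \mu_t(f)=f(0)+\frac12\int_0^t\nu_s(f'')\,ds
\end{equation}
for every $f\in C^2(\R)$ with $f''(w)=O(1+|w|^p)$.

Let $x_0$, $x$, $y$ and $z$ be the quantile functions of $\law(S_{\tau(t)})$, $\mu_t$, $\nu_t$ and $\N(0,t)$, respectively. We regard them as functions of $(t,u)\in(0,1)^2$, and write $\iint$ for the integral with respect to $dt\,du$. The definitions of $\mu_t$ and $\nu_t$ provide couplings with $\law(S_{\tau(t)})$; for $\nu_t$, this is because $X_k^2/\sigma_k^2$ has conditional mean one on $A_k(t)$. By optimality of the quantile coupling,
\begin{equation}\label{costs}
 \iint\Psi(|y-x_0|)\leq L,\qquad
 \iint\Psi(|x-x_0|)\leq\sum_{k=1}^n\E\,\sigma_k^2\Psi(|X_k|)\leq L,
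\end{equation}
where the last inequality holds because $X_k^2$ and $\Psi(|X_k|)$ are non-negatively correlated given $\cF_{k-1}$. Put
\[
 D:=|x-z|,\qquad\xi:=|y-x|,\qquad\lambda:=D+\xi.
\]
By \eqref{costs}, we have $\iint\Psi(\xi)\leq CL$, and it is enough to prove that
\begin{equation}\label{goal}
 \iint D^p\leq C\iint\xi^p\quad\text{if $p>1$},\qquad
 \iint D\leq C\iint\Psi(\xi)+Ca\quad\text{if $p=1$}.
\end{equation}
The $p$th absolute moment of $\mu_t$ is at most $\E\max_k|S_k|^p$. Thus, $\int_0^1D^p\,du$ is bounded in~$t$, and $\iint(|x|^p+|y|^p)<\infty$.

\medskip\noindent\emph{Step 2: The test functions.}
Both $x$ and $z$ are non-decreasing in $u$. Therefore, the increments of $(x-z)/2$ in $u$ are bounded in absolute value by those of $(x+z)/2$. It follows that
\[
 \delta_t(w):=\inf_{0<u<1}\Bigl\{\frac{x-z}2+\Bigl|w-\frac{x+z}2\Bigr|\Bigr\}
\]
is a finite, $1$-Lipschitz function of $w$, and that
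\begin{equation}\label{minty}
 \delta_t\Bigl(\frac{x+z}2\Bigr)=\frac{x-z}2\qquad\text{for all $u$}.
\end{equation}
The infimum may be restricted to rational $u$, so $\delta$ is jointly measurable. Define
\[
 g_t:=\sgn(\delta_t)|\delta_t|^{p-1}\quad\text{if $p>1$},\qquad
 g_t:=\sgn(\delta_t)\min\{1,|\delta_t|/a\}\quad\text{if $p=1$},
\]
put $g_t:=0$ for $t\geq1$, and let $h_t(w):=\int_0^wg_t(v)\,dv$. By \eqref{minty}, for $w$ strictly between $x$ and $z$, the value $\delta_t(w)$ has the sign of $x-z$, and $|\delta_t(w)|\geq|w-x|\wedge|w-z|$. Hence,
\begin{equation}\label{below}
 h_t(x)-h_t(z)\geq
 \begin{cases}2^{1-p}D^p/p&\text{if $p>1$},\\ D-a&\text{if $p=1$}.\end{cases}
\end{equation}
Moreover, $|\delta_t(z)|\leq D$. With the convention $0^0=1$, we have in both cases
\begin{equation}\label{gbounds}
 |g_t(z)|\leq D^{p-1},\qquad |g_t(w)|\leq C|g_t(w')|+C|w-w'|^{p-1}\quad\text{for all $w,w'\in\R$}.
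\end{equation}

Since $|\delta_t(0)|\leq D+|z|$ for every $u$, the value $\delta_t(0)$ is bounded in $t$. So, uniformly in~$t$, we have $g_t(w)=O(1+|w|^{p-1})$, and $g_t$ is locally H\"older continuous with a constant of polynomial growth. In view of the formulas
\begin{equation}\label{derivs}
 (P_rf)'(w)=\frac{\E\,Zf(w+\sqrt rZ)}{\sqrt r},\qquad
 (P_rf)''(w)=\frac{\E\,(Z^2-1)f(w+\sqrt rZ)}{r},
\end{equation}
the integrals
\[
 J_s(w):=\int_0^\infty(P_rg_{s+r})'(w)\,dr,\qquad
 K_s(w):=\int_0^\infty(P_rg_{s+r})''(w)\,dr
\]
converge absolutely and locally uniformly in $w$. They have polynomial growth in $w$, they vanish for $s\geq1$, and $J_s'=K_s$.

By \eqref{heat} and the product rule, $s\mapsto\mu_s(P_{t-s}h_t)$ is locally absolutely continuous on $[0,t)$, with derivative $\frac12(\nu_s-\mu_s)\bigl((P_{t-s}g_t)'\bigr)$. It equals $\E h_t(\sqrt tZ)$ at $s=0$, and by \eqref{weights} it tends to $\mu_t(h_t)$ as $s\uparrow t$. By \eqref{derivs} and the last sentence of Step~1, the derivative is absolutely integrable over $0<s<t<1$. Integrating it, we obtain an averaged form of Lindeberg's telescoping sum,
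\begin{equation}\label{duhamel}
 \iint\bigl(h_t(x)-h_t(z)\bigr)=\frac12\iint\bigl(J_t(y)-J_t(x)\bigr).
\end{equation}

\medskip\noindent\emph{Step 3: Passing to the normal distribution.}
For a measurable family $f=(f_t)_{t>0}$ that vanishes for $t\geq1$, let
\[
 \|f\|_q^q:=\int_0^1\E|f_t(\sqrt tZ)|^q\,dt=\iint|f_t(z)|^q,\qquad
 (Mf)_t(w):=\sup_{b>0}\frac1b\int_0^bP_r|f_{t+r}|(w)\,dr.
\]
If $W$ is a standard Brownian motion, then
\[
 (Mf)_t(W_t)\leq\E\Bigl(\sup_{b>0}\frac1b\int_0^b|f_{t+r}(W_{t+r})|\,dr\Bigm|W_t\Bigr).
\]
Jensen's inequality and the one-sided Hardy--Littlewood inequality, applied along each path, give
\begin{equation}\label{maximal}
 \|Mf\|_q\leq\frac q{q-1}\|f\|_q,\qquad1<q<\infty.
\end{equation}
Fix $\eta>1$, with $\eta<p/(p-1)$ if $p>1$ and $\eta=2$ if $p=1$, and put $H:=(M|K|^\eta)^{1/\eta}$. We claim that, for all $(t,u)$,
\begin{equation}\label{pointwise}
 |J_t(y)-J_t(x)|\leq C\sqrt{\xi\lambda}\,\bigl((Mg)_t(z)+\lambda^{p-1}\bigr)+C\xi H_t(z).
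\end{equation}
The functions on the right-hand side are evaluated at the normal quantile $z$ only.

To prove \eqref{pointwise}, assume that $\xi>0$, and let $I$ be the interval with endpoints $x$ and $y$. Then $|w-z|\leq\lambda$ for $w\in I$. For any $b>0$, the semigroup property gives
\[
 J_t=\int_0^b(P_rg_{t+r})'\,dr+P_bJ_{t+b}.
\]
Averaging over $b\in[\lambda^2,2\lambda^2]$, we find that $|J_t(y)-J_t(x)|\leq R_1+R_2$, where
\[
 R_1:=\int_0^{2\lambda^2}\bigl|(P_rg_{t+r})'(y)-(P_rg_{t+r})'(x)\bigr|\,dr,\qquad
 R_2:=\frac1{\lambda^2}\int_{\lambda^2}^{2\lambda^2}\!\int_I|P_bK_{t+b}(w)|\,dw\,db.
\]

For $R_1$, apply the second bound in \eqref{gbounds} to the points $w+\sqrt rZ$ and $z+\sqrt rZ'$, where $Z'$ is an independent copy of $Z$. With \eqref{derivs}, this shows that
\[
 |(P_rg_{t+r})^{(j)}(w)|\leq Cr^{-j/2}\bigl(P_r|g_{t+r}|(z)+\lambda^{p-1}\bigr)
\]
for $w\in I$, $r\leq2\lambda^2$ and $j=1,2$. Therefore,
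\[
 R_1\leq C\int_0^{2\lambda^2}\Bigl(\frac1{\sqrt r}\wedge\frac\xi r\Bigr)\bigl(P_r|g_{t+r}|(z)+\lambda^{p-1}\bigr)\,dr.
\]
The weight in this integral is decreasing, and hence a mixture of indicators of intervals $[0,b]$. Its integral is $\xi\bigl(2+\log(2\lambda^2/\xi^2)\bigr)\leq C\sqrt{\xi\lambda}$. Thus, $R_1$ is bounded by the first term in \eqref{pointwise}.

For $R_2$, let $v:=(w-z)/\sqrt b$, so that $|v|\leq1$. By H\"older's inequality,
\[
 |P_bf(w)|=\bigl|\E f(z+\sqrt bZ)e^{vZ-v^2/2}\bigr|\leq C\bigl(P_b|f|^\eta(z)\bigr)^{1/\eta},
\]
which is the simplest case of the Harnack inequality of \citet{Wang}. Taking $f=K_{t+b}$ and using Jensen's inequality in $b$, we get $R_2\leq C\xi H_t(z)$. This proves \eqref{pointwise}.

\medskip\noindent\emph{Step 4: The case $p>1$.}
Let $q:=p/(p-1)$. We first show that
\begin{equation}\label{maxreg}
 \|K\|_q\leq C\|g\|_q.
\end{equation}
Let $U_vf(w):=\E f(e^{-v/2}w+\sqrt{1-e^{-v}}Z)$ be the Ornstein--Uhlenbeck semigroup, with generator $\cA f(w)=\frac12(f''(w)-wf'(w))$, and write $|f|_q^q:=\E|f(Z)|^q$. We use two known results.
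\begin{itemize}
\item[(a)] \citep{Meyer} If $f$ is in the domain of $\cA$ in $L^q(\N(0,1))$, then $|f''|_q\leq C|(1-\cA)f|_q$.
\item[(b)] \citep{Lamberton} If $-\cB$ generates a self-adjoint semigroup on $L^2$ that is contractive on $L^1$ and $L^\infty$, then, for $f\in L^q(\R_+;L^q)$, the solution of $\dot F+\cB F=f$ with $F(0)=0$ lies in the $L^q$-domain of $\cB$ at almost all times, and the map $f\mapsto\cB F$ is bounded on $L^q(\R_+;L^q)$.
\end{itemize}
For $\ell\in\R$, put $\tilde g_\ell(w):=e^{\ell/q}g_{e^\ell}(e^{\ell/2}w)$, and define $\tilde K$ from $K$ in the same way. Then $\int_\R|\tilde g_\ell|_q^q\,d\ell=\|g\|_q^q$, and likewise for $K$. Substituting $s=e^\ell$ and $s+r=e^{\ell+v}$ in the definition of $K$, we obtain
\[
 \tilde K_\ell=\int_0^\infty e^{v/p}(U_v\tilde g_{\ell+v})''\,dv
 =F_\ell''+\int_0^\infty(e^{v/p}-e^{-v})(U_v\tilde g_{\ell+v})''\,dv,
\]
where $F_\ell:=\int_0^\infty e^{-v}U_v\tilde g_{\ell+v}\,dv$. Since $\tilde g_\ell=0$ for $\ell\geq0$, the function $\ell\mapsto F_{-\ell}$ solves the equation in (b) with $\cB=1-\cA$ and $f(\ell)=\tilde g_{-\ell}$. So (a) and (b) give $\int_\R|F_\ell''|_q^q\,d\ell\leq C\|g\|_q^q$. For the second term, \eqref{derivs} and H\"older's inequality give $|(U_vf)''|_q\leq C|f|_q/(e^v-1)$. As $p>1$,
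\[
 \int_0^\infty\frac{e^{v/p}-e^{-v}}{e^v-1}\,dv<\infty,
\]
and \eqref{maxreg} follows from Minkowski's inequality.

Now, let $\Delta:=(\iint D^p)^{1/p}$ and $\Lambda:=(\iint\xi^p)^{1/p}$. Using \eqref{maximal} with the exponents $q$ and $q/\eta$, then \eqref{maxreg}, and then \eqref{gbounds},
\[
 \|Mg\|_q+\|H\|_q\leq C\|g\|_q\leq C\Delta^{p-1}.
\]
Combine \eqref{below}, \eqref{duhamel} and \eqref{pointwise}, note that $\xi\leq\sqrt{\xi\lambda}$, and apply H\"older's inequality with the exponents $2p$, $2p$ and $q$. The result is
\[
 \Delta^p\leq C\Lambda^{1/2}(\Delta+\Lambda)^{1/2}(\Delta+\Lambda)^{p-1}.
\]
Since $\Delta$ is finite, this implies $\Delta\leq C\Lambda$, which is \eqref{goal}.

\medskip\noindent\emph{Step 5: The case $p=1$.}
Here, $|g|\leq1$. We use the parabolic Calder\'on--Zygmund inequality of \citet{Jones} and \citet{FR}: for $q\geq4$ and uniformly in $\varepsilon>0$, the operator that maps $f$ to $(s,w)\mapsto\int_\varepsilon^\infty(P_rf_{s+r})''(w)\,dr$ has norm at most $Cq$ on $L^q(\R^2)$. The linear growth in $q$ is the usual one, obtained from the weak $L^1$ and the $L^2$ estimates by interpolation and duality.

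For $i\in\mathbb Z$, let $Q_i:=(0,1)\times[i,i+1]$, and split $g$ into its restriction to $(0,1)\times[i-1,i+2]$ and the remainder. If $\varphi_r$ denotes the density of $\N(0,r)$, the contribution of the remainder to $K$ is bounded on $Q_i$ by $\int_0^1\int_{|v|\geq1}|\varphi_r''(v)|\,dv\,dr\leq C$. Applying the inequality above to the first part and letting $\varepsilon\downarrow0$, we get $\|K\|_{L^{2q}(Q_i)}\leq Cq$. By the Cauchy--Schwarz inequality,
\[
 \|K\|_q^q\leq(Cq)^q\sum_{i\in\mathbb Z}\Bigl(\int_{Q_i}\varphi_t(w)^2\,dt\,dw\Bigr)^{1/2},
\]
and the sum is finite. With \eqref{maximal}, we conclude that $\|H\|_q\leq Cq$ for all $q\geq4$. Hence, $\iint e^{cH_t(z)}\leq C$ for some absolute constant $c>0$.

Finally, $Mg\leq1$, so the first term in \eqref{pointwise} is at most $D+C\xi$. For the second term, Young's inequality gives $c\xi H_t(z)\leq\Psi(\xi)+ae^{cH_t(z)}$. From \eqref{below} and \eqref{duhamel}, we therefore obtain
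\[
 \iint D-a\leq\frac12\iint D+C\iint\Psi(\xi)+Ca,
\]
and \eqref{goal} follows.
\end{proof}

Our first corollary should be compared with Corollary~2.2 of \citet{Rollin}, which bounds $\sqrt n\,\dw(\law(S_n/s_n),\N(0,1))$ by $3\gamma(1+\log n)/\alpha^{3/2}$ when $V_n^2=s_n^2$, $\sigma_k^2\geq\alpha$ and $\E|X_k|^3\leq\gamma$.

\begin{corollary}\label{cesaro}
Let $X_1,X_2,\dots$ be an infinite martingale difference sequence whose conditional variances are non-random and satisfy $\sigma_k^2\geq\alpha>0$. Let $1\leq p<\infty$, and assume that, for all $k$,
\[
 \E|X_k|^{p+2}\leq\gamma\quad\text{if $p>1$},\qquad
 \E\bigl\{|X_k|^3\log(e+|X_k|/\sqrt\alpha)\bigr\}\leq\gamma\quad\text{if $p=1$}.
\]
Then, for all $N\geq1$,
\begin{equation}\label{ces}
 \frac1N\sum_{n=1}^N\Bigl(\sqrt n\,d_p\bigl(\law(S_n/s_n),\N(0,1)\bigr)\Bigr)^p\leq\frac{C_p\gamma}{\alpha^{1+p/2}}.
\end{equation}
\end{corollary}

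\begin{proof}
Apply Theorem~\ref{main} to $X_1,\dots,X_{N+1}$ with $T=s_{N+1}^2$ and $a=\sqrt\alpha$. For $s_n^2\leq t<s_{n+1}^2$, we have $\tau(t)=n$ and $d_p(\N(0,t),\N(0,s_n^2))\leq C_p\sigma_{n+1}$. Since $\sigma_k^{p+2}\leq\gamma$ and $aT\leq\sum_{k\leq N+1}\sigma_k^3$, it follows that
\[
 \sum_{n=1}^N\sigma_{n+1}^2\,d_p\bigl(\law(S_n),\N(0,s_n^2)\bigr)^p\leq C_p(N+1)\gamma.
\]
It remains to use $\sigma_{n+1}^2\geq\alpha$ and $s_n^2\geq\alpha n$.
\end{proof}

In particular, the proportion of $n\leq N$ at which the distance exceeds $R/\sqrt n$ is $O(R^{-p})$, uniformly in $N$. Thus, if $R_n\to\infty$, however slowly, the distance is at most $R_n/\sqrt n$ outside a set of density zero. The simple random walk shows that the order $n^{-1/2}$ cannot be improved.

If the conditional variances are random, it is enough that their sum diverges, provided that the martingale is observed at the times $\tau(t)$. The moment condition in the next corollary holds for every $p$ if $|X_k|\leq\beta$.

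\begin{corollary}
Let $X_1,X_2,\dots$ be an infinite martingale difference sequence with $V_n^2\to\infty$ almost surely, and let $\tau(t):=\max\{k\geq0:V_k^2\leq t\}$. Assume that, for some $p>1$ and $\beta>0$,
\[
 \E\bigl(|X_k|^{p+2}\bigm|\cF_{k-1}\bigr)\leq\beta^p\sigma_k^2,\qquad k\geq1.
\]
Then, for all $T\geq\beta^2$,
\[
 \frac1T\int_0^T\Bigl(\sqrt t\,d_p\bigl(\law(S_{\tau(t)}/\sqrt t),\N(0,1)\bigr)\Bigr)^p\,dt\leq C_p\beta^p.
\]
\end{corollary}

\begin{proof}
Fix $n$, let $\tilde X_k:=X_k\I[V_{k-1}^2<T]$ for $k\leq n$, and let $\tilde X_{n+1}:=Z\,(T-V_n^2)_+^{1/2}$. The conditional variances of this sequence add up to at least $T$. By Jensen's inequality, $\sigma_k\leq\beta$, and so
\[
 \sum_{k=1}^{n+1}\E|\tilde X_k|^{p+2}\leq\beta^p(T+\beta^2)+C_p\E(T-V_n^2)_+^{1+p/2}.
\]
The last term tends to zero as $n\to\infty$. On $\{V_n^2\geq T\}$, the two martingales agree at all horizons $t<T$. The claim now follows from \eqref{mainp}, the lower semicontinuity of $d_p$ under weak convergence, and Fatou's lemma.
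\end{proof}

For independent summands, the averaging can be undone. Theorem~\ref{main} therefore contains the inequality of \citet{Rio} and \citet{Bobkov}.

\begin{corollary}
If $X_1,\dots,X_n$ are independent, $s_n>0$ and $p>1$, then \eqref{rio} holds.
\end{corollary}

\begin{proof}
Use the natural filtration, let $f(t):=d_p(\law(S_{\tau(t)}),\N(0,t))$, and define $\bar f(t)$ in the same way from $X_n,\dots,X_1$. For $s_{k-1}^2<t<s_k^2$, the decomposition of $S_n$ into the independent parts $S_{k-1}$, $X_k$ and $S_n-S_k$ gives
\[
 d_p\bigl(\law(S_n),\N(0,s_n^2)\bigr)\leq f(t)+(\E|X_k|^p)^{1/p}+\bar f(s_n^2-t).
\]
Raise this to the power $p$ and integrate over $0<t<s_n^2$. Then apply \eqref{mainp} to both sequences, and use $\sigma_k^2\E|X_k|^p\leq\E|X_k|^{p+2}$.
\end{proof}

For martingales, the averaging cannot be undone, even when the $\sigma_k^2$ are non-random. To see this, take $n-1$ independent symmetric steps of size $\sqrt{R/(n-1)}$, and let $i:=\lfloor S_{n-1}\rfloor$. Let the last step be the mixture of the centred jumps to $\{i,i+1\}$ and to $\{i-1,i+2\}$ that has conditional variance one. As first $n\to\infty$ and then $R\to\infty$, the right-hand side of \eqref{rio} tends to zero. The left-hand side does not, because $S_n$ is an integer.

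It remains to ask whether the logarithmic moment is needed when $p=1$. The next theorem shows that it is. With $\psi\equiv1$, it gives one martingale for which the rate $n^{-1/2}\log n$ obtained from \eqref{rollin} is attained at all large $n$. With $\psi(r)=o(\log r)$, it gives one for which the left-hand side of \eqref{ces} tends to infinity.

\begin{theorem}\label{lower}
Let $\psi:[0,\infty)\to[1,\infty)$ be non-decreasing. There is an infinite martingale difference sequence with $\sigma_k^2=1$ almost surely for all $k$, and with $\sup_k\E|X_k|^3\psi(|X_k|)<\infty$, such that
\begin{equation}\label{lowerbd}
 \sqrt n\,\dw\bigl(\law(S_n/\sqrt n),\N(0,1)\bigr)\geq\frac{c\log n}{\psi(n)}-C\qquad\text{for all $n\geq1$}.
\end{equation}
\end{theorem}

\begin{proof}
We make the steps skewed in a narrow window, which is moved at regular intervals. The errors created at different positions of the window then stay apart for a long time and cannot cancel.

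Let $m$ range over the powers of two that are at least $m_0$, where $m_0$ is a large absolute constant and itself a power of two. For each $m$, write $N:=m^{40}$ and $\lambda:=m^{14}$, and define
\begin{align*}
 w_{m,k}&:=m^{20}+m^3\lambda\,\bigl(\lfloor k/\lambda^2\rfloor\bmod m^3\bigr),\\
 \kappa_{m,k}(w)&:=\frac{m^6}{\psi(N)}\Bigl(1-\frac{|w-w_{m,k}|}{\lambda}\Bigr)_+\I[N/2\leq k<2^{40}N].
\end{align*}
The support of $\kappa_{m,k}$ lies in $[m^{20}/2,2m^{20}]$, and these intervals are disjoint for different $m$. Let $\kappa_k:=\sum_m\kappa_{m,k}$. This sum has at most two non-zero terms, and
\begin{equation}\label{kappa}
 0\leq\kappa_k\leq(2m)^6\qquad\text{for $k<2^{40}N$}.
\end{equation}
Given the past, put $\kappa:=\kappa_k(S_{k-1})$, and let $X_k$ have the centred distribution on the two roots of $r^2=\kappa r+1$. Then $|X_k|\leq1+\kappa$, and the conditional moments of $X_k$ of orders two, three and four are $1$, $\kappa$ and $1+\kappa^2$.

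We first check the moment condition. Let $N/2\leq k<2^{40}N$. The integral of $\kappa_{m,k}$ is $\sqrt N/\psi(N)$, and on its support, the density $\varphi_{k-1}$ of $\N(0,k-1)$ lies between $c/\sqrt N$ and $C/\sqrt N$. The Lipschitz constant of $\kappa_{m,k}$ is $m^{-8}/\psi(N)$, while \eqref{rollin} and \eqref{kappa} give $\dw(\law(S_{k-1}),\N(0,k-1))\leq Cm^6\log m$. So, if $m_0$ is large enough,
\begin{equation}\label{mass}
 \frac c{\psi(N)}\leq\E\kappa_{m,k}(S_{k-1})\leq\frac C{\psi(N)}.
\end{equation}
In particular, $\E\kappa_k(S_{k-1})\leq C$ for all $k$. Distinguishing the cases $\kappa\leq1$ and $\kappa>1$, we also obtain
\[
 \E|X_k|^3\psi(|X_k|)\leq\E(1+\kappa)\psi(1+\kappa)
 \leq2\psi(2)+2\sum_m\psi(m^{40})\E\kappa_{m,k}(S_{k-1})\leq2\psi(2)+C.
\]

For $n<m_0^{40}$, the bound \eqref{lowerbd} holds if $C$ is large enough. Otherwise, choose $m$ such that $N\leq n<2^{40}N$. For $1\leq j\leq m$, let
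\[
 B_j:=\bigl\{k:\lfloor k/\lambda^2\rfloor=\lfloor n/\lambda^2\rfloor-j\bigr\}.
\]
This set consists of $\lambda^2$ integers in $[N/2,n]$, and $w_{m,k}$ has the same value $z_j$ for all $k\in B_j$. Put $r_j:=\lambda\sqrt j$ and $g_j(w):=-\I[|w-z_j|\leq r_j]$. The $g_j$ have disjoint supports, so a primitive $h$ of $\sum_jg_j$ is $1$-Lipschitz, and so is $P_{\lambda^2}h$. With $t_k:=n-k+\lambda^2$, Lindeberg's telescoping sum and Taylor expansion give
\begin{align*}
 \dw\bigl(\law(S_n),\N(0,n)\bigr)
 &\geq\sum_{k=1}^n\E\bigl\{P_{t_k}h(S_{k-1}+X_k)-P_{t_k}h(S_{k-1}+Z)\bigr\}\\
 &\geq\frac16\sum_{j=1}^m\sum_{k=1}^n\sum_{m'}\E\bigl\{\kappa_{m',k}(S_{k-1})(P_{t_k}g_j)''(S_{k-1})\bigr\}-Cm^{12}\sum_{k=1}^nt_k^{-3/2},
\end{align*}
where we used \eqref{kappa} and $|(P_th)^{(4)}|\leq Ct^{-3/2}$. The last term is at most $Cm^{12}/\lambda\leq C$ in absolute value.

Consider the terms of the triple sum with $m'=m$ and $k\in B_j$. Here, $r_j^2\leq t_k\leq3r_j^2$, so that, for $|v|\leq\lambda\leq r_j$,
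\[
 (P_{t_k}g_j)''(z_j+v)=\frac{r_j+v}{t_k}\varphi_{t_k}(r_j+v)+\frac{r_j-v}{t_k}\varphi_{t_k}(r_j-v)\geq\frac c{j\lambda^2}.
\]
By \eqref{mass}, these terms add up to at least $c\log m/\psi(N)$.

In each of the other terms, there are two possibilities. Either the supports of $\kappa_{m',k}$ and $g_j$ are at distance at least $m^3\lambda/2$, or $m'=m$ and $w_{m,k}=z_j$. In the second case, $k$ precedes $B_j$ by at least a full cycle of the window, and hence $t_k\geq m^3\lambda^2$. Since $|\varphi_t''(v)|\leq C(t+v^2)^{-3/2}$, we have in both cases
\[
 |(P_{t_k}g_j)''|\leq Cr_j(t_k+m^3\lambda^2)^{-3/2}\qquad\text{on the support of $\kappa_{m',k}$}.
\]
As $\E\kappa_k(S_{k-1})\leq C$, the absolute values of these terms add up to at most
\[
 C\sum_{j=1}^m\frac{r_j}{m^{3/2}\lambda}\leq C.
\]
Thus, $\dw(\law(S_n),\N(0,n))\geq c\log m/\psi(N)-C$. Since $\log n\leq80\log m$ and $\psi(N)\leq\psi(n)$, this proves \eqref{lowerbd}.
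\end{proof}

\setlength{\bibsep}{0.5ex}
\def\bibfont{\small}
\end{document}
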